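# A short proof that traffic engineering for the Multiple Spanning Tree Protocol is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the Multiple Spanning Tree Protocol, each virtual local area network (VLAN) sends its traffic along a spanning tree. Fortz, Gouveia and Joyce-Moniz proved that deciding whether such trees can respect given link capacities is NP-complete, already for one VLAN. We give a short proof, directly from unrestricted SAT, using a gadget known from machine scheduling. All links have the same capacity and all traffic goes to one node. The truth assignment is read off the parents of the nodes in the tree, so no edge has to be forced and no routes have to be classified. The only external result used is the Cook–Levin theorem.

*Keywords:* Traffic Engineering, Multiple Spanning Tree Protocol, Network Design, NP-completeness

## 1. Introduction

A switched Ethernet network forwards traffic over an acyclic subset of its links. With the Multiple Spanning Tree Protocol (MSTP), different VLANs may use different spanning trees, which lets the operator spread the load. Ho *et al.* [1] studied how to choose these trees so that the largest ratio of load to capacity is as small as possible.

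Fortz, Gouveia and Joyce-Moniz [2] named this problem the TE-MSTPP. Their Theorem 1 states that its decision version is NP-complete, even for one VLAN, and their Corollary 1 deduces that the TE-MSTPP is NP-hard. This note gives a simpler proof of both statements. It does not concern their comparison of integer programming formulations.

The idea is that each variable sends enough traffic to fill a link. The literal that receives this traffic has no room for anything else, and we call it false. The clauses must then send their traffic through true literals. This blocking gadget comes from scheduling [3, 4]. Our contribution is to observe that, once a root is added, it proves the theorem of [2] with no further device to control the shape of the tree.

Section 2 fixes the notation and Section 3 defines the problem. Section 4 reviews earlier proofs and the origin of the gadget. The proof is in Section 5, and Section 6 compares it with its predecessors.

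## 2. Notation and definitions

Let $G=(V,E)$ be an undirected graph and $T$ a spanning tree of $G$ with root $r$. The *parent* of a node $v\ne r$ is the node that follows $v$ on the path of $T$ from $v$ to $r$. It is a neighbour of $v$ in $G$.

A Boolean variable $x$ has two *literals*, $x^+$ and $x^-$. A *truth assignment* makes one literal of each variable true and the other false. A *clause* is a nonempty set of literals, and it is *satisfied* if it contains a true literal. Given $\nu$ variables and $\mu\ge1$ clauses, SAT asks whether some truth assignment satisfies every clause. The Cook–Levin theorem [5, 6] states that SAT is NP-complete.

## 3. Problem definition

An instance consists of an undirected graph $G=(V,E)$, a capacity $C_e>0$ for each edge, a set $S$ of VLANs, and a demand $d_s(u,v)\ge0$ for each $s\in S$ and each unordered pair of nodes. All numbers are rational.

A *design* chooses a spanning tree $T_s$ of $G$ for each $s\in S$. The demand $d_s(u,v)$ travels along the path of $T_s$ between $u$ and $v$. The *load* of an edge is the sum of the demands that cross it, over all VLANs and in both directions. A design is *feasible* if every edge $e$ has load at most $C_e$. We keep the names used in [2]:

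- **TE-MSTPDP:** decide whether a feasible design exists.
- **TE-MSTPP:** find a feasible design that minimizes $U^{max}=\max_{e\in E}\mathrm{load}(e)/C_e$.

## 4. State of the art

The proof in [2] reduces from SAT. Each variable is represented by a triangle attached to a root. A large demand forces one edge of the triangle into the tree and saturates it, and acyclicity then excludes one of the other two. Further capacity arguments show that every clause reaches the root by a path of the intended form.

The theorem also follows from earlier work of Khuller, Raghavachari and Young [7, Theorem 4.1], who considered one tree and a common capacity. Theirs is the shortest published argument that we know. It starts from the undirected edge-disjoint paths problem and expands every node into a clique, so that paths meeting at a node can be pulled apart and extended to a tree. It takes as given that undirected edge-disjoint paths is NP-complete, which needs gadget reductions of its own (see [8]).

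Another special case is spanning tree congestion, where the capacities are equal and there is a unit demand between the ends of each edge. Löwenstein [9] proved it NP-hard. Luu and Chrobak [10] obtained hardness for every fixed integer capacity of at least 5, and Atalig *et al.* [11] for graphs of maximum degree 3. Since the demands cannot be chosen independently of the graph, the reductions in [10, 11] use restricted versions of SAT and more elaborate gadgets.

Our ingredients come from scheduling. Ebenlendr, Krčál and Sgall [3] encode a variable as a large job that occupies one of two literal machines. Bougeret *et al.* [4], in a model with uncertain processing times, use the same layout as we do: a machine per literal, a job per variable and a job per clause. Blocking many light jobs with one heavy job also appears in [12]. Turning machines into neighbours of a common terminal is a standard step for unsplittable flows [13], and Kuo *et al.* [14] reduce a load-balanced assignment problem to a routing tree problem with an energy objective.

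Related single-sink models include capacitated trees [15] and confluent flows [16]. We have not examined their hardness proofs in detail, and we make no claim of priority for the graph used below.

## 5. Problem complexity

**Theorem 1.** *The TE-MSTPDP is NP-complete. It remains so when $|S|=1$, all capacities are equal, all positive demands share an end node, and all capacities and demands are integers no larger than $|V|$.*

*Proof.* The loads of a given design can be computed in polynomial time, so the problem is in NP.

Take an instance of SAT with $\mu$ clauses. The nodes of $G$ are its variables, its literals, its clauses and a root $r$. There is one VLAN, and:

- each literal is adjacent to $r$, to its variable, and to the clauses that contain it;
- every edge has capacity $\mu$;
- each variable sends $\mu$ units to $r$, and each clause sends one unit to $r$.

There are no other edges or demands. This instance is built in polynomial time and obeys the stated restrictions.

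Suppose that some truth assignment satisfies all clauses. Join $r$ to every literal, each variable to its false literal, and each clause to one of its true literals. This is a spanning tree. The subtree of a false literal sends $\mu$ units, all from its variable. The subtree of a true literal sends at most $\mu$ units, one per attached clause. Hence no load exceeds $\mu$.

Conversely, take a feasible spanning tree and root it at $r$. The parent of each variable is one of its two literals; make that literal false and the other true. The parent $\ell$ of a clause $c$ is a literal of $c$. If $\ell$ were false, it would also be the parent of its variable, and the edge from $\ell$ to its own parent would carry at least $\mu+1$ units. So $\ell$ is true, and $c$ is satisfied. □

Because the numbers are bounded by $|V|$, the problem is NP-complete in the strong sense. Adding VLANs without traffic gives the result for every fixed $|S|\ge1$.

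Figure 1 shows the tree obtained from a small formula.

```
                         r
           ┌────────┬────┴────┬─────────┐
           3        1         2         3
           │        │         │         │
           x⁺       x⁻        y⁺        y⁻
           │        │       ┌─┴─┐       │
           x        c₃      c₁  c₂      y
```

*Figure 1: The tree for $c_1=\{x^+,y^+\}$, $c_2=\{x^-,y^+\}$, $c_3=\{x^-,y^-\}$, with $x^-$ and $y^+$ true. All capacities are 3. The numbers are the loads of the edges at the root.*

**Corollary 1.** *The TE-MSTPP is NP-hard, even on instances with one VLAN in which every spanning tree is feasible.*

*Proof.* In the instance above, raise every capacity to the total demand $D=\mu(\nu+1)$. Every spanning tree becomes feasible, and its loads do not change. By the preceding proof, the optimal value of $U^{max}$ is at most $\mu/D$ if and only if the formula is satisfiable. □

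## 6. Summary and conclusions

We have proved Theorem 1 and Corollary 1 of [2] from the Cook–Levin theorem alone. Table 1 compares the proof with the two closest earlier ones.

| Proof | Starting problem | Construction | Steps needed to control the tree |
|---|---|---|---|
| Fortz *et al.* [2] | SAT | Six edge families with five capacity formulas | Force an edge in each triangle, use acyclicity for consistency, and exclude routes through other clauses and through forced edges |
| Khuller *et al.* [7] | Undirected edge-disjoint paths | A clique for each node, with one common capacity | Reroute the paths inside the cliques to remove cycles, then extend them to a spanning tree |
| Section 5 | SAT | One adjacency rule, with one common capacity | Look at the parent of each variable and each clause |

*Table 1: Three reductions for a single VLAN.*

Our graph has as many nodes and edges as that of [2], so the saving is in the argument. The converse direction never needs to know how a literal reaches the root. It uses only the fact that two demands which meet at a node leave it by the same edge.

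The reduction of [7] has unit capacities and unit demands, a restriction that neither [2] nor our Theorem 1 asserts. It is brief because the encoding of satisfiability by routes has already been done in the disjoint paths theorem. Starting from a packing problem would have a similar drawback: Partition gives only weak NP-hardness, while the strong NP-hardness of 3-Partition rests on a chain of numerical reductions [17]. The proof in Section 5 is about as long as the reduction of [7] alone, and it covers the whole way from SAT.
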